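# When Is Unbounded Gain Necessary in Instrumental Variables Based Robot Control? Matching Bounds for Multisine References

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite adaptive controller of Glushchenko and Lastochkin rejects a persistent external torque that has bounded correlation with an instrumental variable. It uses a gain that grows without bound. We determine when such growth is necessary for smooth, fully actuated robots with exactly measured state, an exciting multisine reference and a bounded torque. Suppose that the correlations of the torque with the instrument and with the sinusoids of some band are $O(g(t))$, where $g^2$ is nondecreasing and 1-Lipschitz. We construct one bounded-gain controller, with growing memory, whose parameter error is $O(g(t)/t)$ and whose tracking error exceeds any fixed tolerance in only $O(g^2(t))$ unit intervals before time $t$. For unbounded $g$, no deterministic bounded-gain controller improves the order of this count, even with known parameters. If the correlations are bounded and the band is replaced by a set $A$ of frequencies, then asymptotic tracking with bounded gain is possible if and only if $A$ cannot be covered by countably many closed null sets.

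## 1 Introduction

Composite adaptation lets a robot learn its parameters while it follows a trajectory [3]. Without disturbances, excitation on a finite interval is enough [4], [5]. An unknown external torque generally biases the estimates and leaves a residual tracking error.

Glushchenko and Lastochkin [1] address these two effects separately. The bias is removed by the instrumental variables procedure of [2], under the independence condition

$$\sup_{t\ge0}\Big|\int_0^t\zeta_{ji}(s)w_i(s)\,ds\Big|<\infty\quad\text{for all } i,j. \tag{1}$$

Here $\zeta$ is the filtered regressor along the reference and $w$ is the filtered torque; this is condition (19) of [1]. The tracking error is removed by a torque observer with gain $\mu(t)$. It requires $\dot\tau_d/\mu\in L_2$, so $\mu$ must be unbounded even for a sinusoidal torque $\tau_d$.

Other exact rejection methods for unmodelled torques pay a similar price: they use the sign of the error [6] or a growing gain [7]. Designs with bounded gain rely on a generator of the torque, such as an exosystem [8], a known period [9], or finitely many unknown harmonics [10], [11]. Robustness limits of smooth finite-dimensional regulators are studied in [12].

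This paper asks what an independence condition alone allows a bounded gain to achieve. For smooth robots, exact measurements and exciting multisine references, the answers are as follows.

*i*) Correlation growth $g(t)$, with the instrument and on a band of frequencies, costs $O(g^2(t))$ excursions of the tracking error. For unbounded $g$, with $g^2$ nondecreasing and 1-Lipschitz, this order is optimal among deterministic bounded-gain controllers (Theorems 1 and 2).

*ii*) For bounded correlations, the frequency sets that permit asymptotic tracking with bounded gain are characterized exactly (Corollary 1).

*iii*) For a fixed reference, (1) alone does not allow a bounded gain in the worst case. For a fixed torque it does, at almost every speed and phase of the reference, under a condition on the regressor that the robot of [1] satisfies (Corollary 2). No assumption on $\dot\tau_d$ is then needed.

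The reason is that a torque which is independent of sufficiently many sinusoids is predictable from its past. This principle is due to Agmon [13] and Breuer and Simon [14] for power series, and to Remling [15] for Jacobi matrices. We use it as a tool and prove the form we need. The controller replays a stretch of the recorded torque, as in the method of analogues [16] and in longest-match rules [17]. The contribution lies in the controller, the excursion count and the matching lower bounds.

Section 2 states the problem. Section 3 contains the controller and the bounds, Section 4 gives examples, and Section 5 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathrm i=\sqrt{-1}$. The letter $c$ denotes constants that may change from line to line. The arrow $\rightharpoonup$ denotes weak-* convergence in $L_\infty$. The Fourier transform is $\hat\chi(\omega)=\int\chi(s)e^{\mathrm i\omega s}ds$. Signals on $[0,\infty)$ are extended by zero.

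## 2 Problem Statement

Consider the $n$-DoF robot

$$M(q)\ddot q+C(q,\dot q)\dot q+F(\dot q)+G(q)=\tau+\tau_d, \tag{2}$$

where $q,\dot q$ are measured and $\tau_d$ is a bounded measurable function of time.

**Property 1.** The model is $C^\infty$, and $M\dot v+Cv+F+G=\Phi^\top(q,\dot q,v,\dot v)\theta$ with a known $C^\infty$ regressor. The variable $\dot v$ enters $\Phi$ only through a summand $\Phi_M(q,\dot v)$ that is linear in $\dot v$.

**Property 2.** $M$ is symmetric, $0<\underline m I\le M(q)\le\overline m I$, and $\dot M-2C$ is skew-symmetric.

**Property 3.** The reference $q_d$ is a *multisine*, that is, a constant plus finitely many sinusoids. It is *exciting*: with $\Phi_d=\Phi(q_d,\dot q_d,\dot q_d,\ddot q_d)$, the identity $\Phi_d^\top a\equiv0$ implies $a=0$.

Put $e=q_d-q$, $x=(e,\dot e)$ and $\tilde\theta=\theta-\hat\theta$. By Property 1 there is a known smooth $H$ such that

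$$\Phi_q:=\Phi(q,\dot q,\dot q,\ddot q)=\tfrac{d}{dt}\Phi_M(q,\dot q)+H(q,\dot q). \tag{3}$$

Integrals and filtered versions of $\Phi_q$ are therefore available without $\ddot q$. We use the filters of [1], with $l>0$ and zero initial states:

$$\dot z=l(\tau-z),\quad \dot\varphi=l(\Phi_q-\varphi),\quad \dot\zeta=l(\Phi_d-\zeta),\quad \dot w=l(-\tau_d-w).$$

They satisfy $z=\varphi^\top\theta+w$. Since $\Phi_d$ is a smooth function on a torus evaluated along a line, there are distinct real $\lambda_h$ with

$$\Phi_d=\sum_hZ_he^{\mathrm i\lambda_ht},\qquad \zeta=\sum_h\frac{lZ_h}{l+\mathrm i\lambda_h}\big(e^{\mathrm i\lambda_ht}-e^{-lt}\big),\qquad\sum_h\|Z_h\|<\infty. \tag{4}$$

Define $J_i(t,\omega)=\int_0^t\tau_{d,i}(s)e^{\mathrm i\omega s}ds$. Integration by parts gives

$$(l-\mathrm i\omega)\int_0^tw_ie^{\mathrm i\omega s}ds=-lJ_i(t,\omega)-w_i(t)e^{\mathrm i\omega t}, \tag{5}$$

and hence, by (4),

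$$\Big|\int_0^t\zeta_{ji}w_i\,ds\Big|\le c\Big(1+\sum_h\|Z_h\|\,|J_i(t,\lambda_h)|\Big). \tag{6}$$

A *growth function* is a positive $g$ with $g(0)=1$ such that $g^2$ is nondecreasing and 1-Lipschitz. Examples are $(1+t)^\gamma$ with $0\le\gamma\le1/2$. Given $g$, let $A_i$ be the set of $\omega$ for which $J_i(t,\omega)=O(g(t))$. It is the union over $N\in\mathbb N$ of the closed sets

$$A_{i,N}=\{\omega:\ |J_i(t,\omega)|\le Ng(t)\ \text{for all } t\ge0\}.$$

We consider two independence conditions.

**I1)** $\int_0^t\zeta_{ji}w_i\,ds=O(g(t))$ for all $i,j$.

**I2)** For each $i$, either (a) $A_i$ contains an open interval, or (b) $g\equiv1$ and $A_i$ has positive measure.

For $g\equiv1$, I1 is (1). Let $\mathcal D(A,g)$ be the class of bounded torques that satisfy I1 and have $A\subset A_i$ for all $i$.

A *controller* is a deterministic causal map from the measured motion to a locally integrable $\tau$. For each bounded torque, the closed loop must have a unique solution on every finite interval.

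**Definition 1.** A controller has *bounded gain* along a solution if there is $L\ge1$ such that the following holds for all sufficiently large $t$. Take any two $C^1$ continuations of $q|_{[0,t]}$ to $I=[t,t+1/L]$ whose errors $x',x''$ have norm at most $1/L$ on $I$. Then the corresponding controls satisfy

$$\sup_I\|\tau'-\tau''\|\le L\sup_I\|x'-x''\|. \tag{7}$$

Tracking is measured by the number of *excursions*

$$E_\varepsilon(t)=\#\Big\{k\in\mathbb Z\cap[0,t]:\ \max_{[k,k+1]}\|x\|>\varepsilon\Big\}.$$

The goal is to make $E_\varepsilon$ as small as a bounded gain permits and, where possible, to obtain

$$x(t)\to0,\qquad\tilde\theta(t)\to0. \tag{8}$$

**Remark 1.** Definition 1 restricts only the immediate reaction to small errors. It covers linear feedback with constant coefficients, and every law that receives its measurements with a fixed positive delay. The excitation in Property 3 follows from the condition $\Delta\notin L_2$ of [1]. Indeed, $\Phi_d^\top a\equiv0$ gives $a^\top\zeta\equiv0$, so for $a\neq 0$ the determinant $\Delta$ of [1] vanishes identically.

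## 3 Main Result

Section 3.1 defines the controller, and Section 3.2 shows that I2 makes the torque predictable. The upper bound is proved in Section 3.3 and the lower bounds in Section 3.4.

### 3.1 Control Law Design

Fix $\alpha>0$ and put $r=\dot e+\alpha e$, $v=\dot q_d+\alpha e$ and $\Phi_v=\Phi(q,\dot q,v,\dot v)$. Enumerate the positive rationals as $u_1,u_2,\dots$ At each integer time $k\ge1$ the controller performs the following steps.

**Estimation.** Set

$$R_k=\frac1k\int_0^k\zeta\varphi^\top ds,\qquad\hat\theta_k=R_k^{-1}\,\frac1k\int_0^k\zeta z\,ds,$$

with $\hat\theta_k=0$ if $R_k$ is singular. The estimate is held until time $k+1$. For $a\le b\le k$, define the recorded impulse

$$D_k(a,b)=\int_a^b(\Phi_q^\top\hat\theta_k-\tau)\,ds=\int_a^b\tau_d\,ds-\Big(\int_a^b\Phi_q^\top ds\Big)\tilde\theta_k. \tag{9}$$

**Labelling.** The label of $k$ at level $\ell\ge0$ is

$$\sigma_\ell(k)=\big(\lfloor2^\ell D_k(k-u_i,k)\rfloor\big)_{1\le i\le\ell},$$

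with componentwise rounding. A label determines all labels of lower level. The *depth* of an index $j<k$ is the largest $\ell\le k$ with $\sigma_\ell(j)=\sigma_\ell(k)$.

**Replay** ($k\ge3$). Consider the indices $1\le j<k$ that have the parity of $k$ and have so far been selected fewer than two times. The index $k-2$ always qualifies. Select as $j(k)$ the latest one of maximal depth. With $\delta_k=k^{-1/4}$, put

$$f_k(t)=\delta_k^{-1}D_k(t'-\delta_k,t'),\qquad t'=t-k+j(k),\quad t\in[k+1,k+2).$$

Since $t'<k$, only recorded data are used.

**Gain test** ($k\ge3$). The test is passed if $R_k$ is invertible and

$$\|R_k^{-1}\|\le\kappa_{k-1},\qquad\|\hat\theta_k\|^2+\sup\|f_k\|^2\le\kappa_{k-1}.$$

In that case $\kappa_k=\kappa_{k-1}$ and $\iota_k=1$. Otherwise $\kappa_k=\kappa_{k-1}+1$ and $\iota_k=0$. For $k\le2$, set $\kappa_k=1$ and $\iota_k=0$.

The control on $[k+1,k+2)$ is

$$\tau=\kappa_k\big(1+\|\Phi_v\|^2\big)r+\iota_k\big(\Phi_v^\top\hat\theta_k-f_k(t)\big). \tag{10}$$

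Its first term is standard nonlinear damping [18]. The controller does not use $g$, the sets $A_i$, or any bound on $\theta$ or $\tau_d$.

**Remark 2.** Limiting the number of selections prevents one atypical stretch of the record from being replayed many times. Allowing two selections keeps enough good matches in stock, as Lemma 2 shows.

### 3.2 Predictability of the External Torque

Given positive numbers $(y_k)_{k\in\mathbb Z}$, call an integer sequence $k_m\to\infty$ *quiet* if $y_{k_m+i}\to0$ for every fixed $i\in\mathbb Z$.

**Proposition 1.** *Let I2 hold. Then $(y_k)$ can be chosen so that $\sum_{1\le k\le t}y_k=O(g^2(t))$ and the following is true. If $k_m$ and $j_m$ are quiet and $\tau_d(k_m+\cdot)-\tau_d(j_m+\cdot)\rightharpoonup0$ on $(-\infty,0)$, then the same convergence holds on $\mathbb R$.*

*Proof.* It suffices to treat one component $d$ of $\tau_d$, with correlation $J$, and then add the $n$ resulting sequences. By weak-* compactness we may assume that $d(k_m+\cdot)-d(j_m+\cdot)\rightharpoonup b$ on $\mathbb R$, where $b=0$ on $(-\infty,0)$. We must show that $b=0$.

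*Case (a).* By Baire's theorem, $|J(t,\omega)|\le Ng(t)$ on some bounded interval. Choose a Schwartz function $\chi$ such that $\hat\chi$ is supported in this interval and equals 1 on a subinterval. Put

$$y_k=2^{-k}+\int_k^{k+1}|\chi*d|^2ds.$$

Parseval's identity gives $\|\chi*(d\mathbf 1_{[0,t]})\|_{L_2}\le cg(t)$. For $s\le t$ we have $|\chi*(d\mathbf 1_{(t,\infty)})(s)|\le c(1+t-s)^{-2}$. These two estimates give the bound on $\sum y_k$.

The functions $(\chi*d)(k_m+\cdot)-(\chi*d)(j_m+\cdot)$ tend pointwise to $\chi*b$. By quietness they tend to zero locally in $L_2$. Thus $\chi*b=0$, and the distribution $\hat b$ vanishes on an interval.

Take a nonzero Schwartz function $\psi$ with $\hat\psi$ supported sufficiently near zero. Then $b\psi\in L_2$ vanishes on a half-line, so its transform belongs to the Hardy space $H^2$. That transform also vanishes on an interval, hence $b\psi=0$. Since $\psi$ is real analytic, $b=0$.

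*Case (b).* Put $y_k=2^{-k}$. There is a compact set $K$ of positive measure on which $|J|\le N$. The sawtooth regions

$$\Omega_\pm=\{p\in\mathbb C:\ \operatorname{dist}(\operatorname{Re}p,K)<\pm\operatorname{Im}p<1+\operatorname{diam}K\}$$

are Jordan domains with rectifiable boundaries that contain $K$. On such a domain, a bounded analytic function has nontangential boundary values almost everywhere, and its values on a set of positive length determine it. Moreover, bounded pointwise convergence implies weak-* convergence of the boundary values. These facts transfer from the disc by conformal mapping and the F. and M. Riesz theorem [19, Chs. 3 and 10].

Following [14], split the transform at time $t$:

$$B_t^+(p)=\int_0^\infty d(t+u)e^{\mathrm ipu}du,\qquad B_t^-(p)=\int_{-\infty}^0d(t+u)e^{\mathrm ipu}du.$$

The first function is analytic for $\operatorname{Im}p>0$. The second is entire, because $d$ vanishes at negative times.

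For $p\in\Omega_\pm$, choose $\omega\in K$ with $|p-\omega|\le\sqrt2\,|\operatorname{Im}p|$. The primitive $\int_0^ud(t+s)e^{\mathrm i\omega s}ds$ is bounded by $2N$. Integration by parts therefore gives

$$|B_t^\pm(p)|\le2N\frac{|p-\omega|}{|\operatorname{Im}p|}\le3N\qquad(p\in\Omega_\pm,\ t\ge0).$$

The identity $B_t^++B_t^-=e^{-\mathrm ipt}B_0^+$ holds on $\Omega_+$, hence almost everywhere on $K$. By the Riemann–Lebesgue lemma, its right side tends weak-* to zero on $K$ as $t\to\infty$.

Since $b=0$ on $(-\infty,0)$, we have $B_{k_m}^--B_{j_m}^-\to0$ on $\Omega_-$, hence weak-* on $K$. Therefore $B_{k_m}^+-B_{j_m}^+\rightharpoonup0$ on $K$. On $\Omega_+$ these functions converge to $\int_0^\infty b(u)e^{\mathrm ipu}du$. This limit has zero boundary values on $K$, so it vanishes identically, and $b=0$. ∎

### 3.3 Stability Analysis

**Theorem 1.** *Let Properties 1–3 hold, and let the bounded torque satisfy I1 and I2 for a growth function $g$. From every initial state, the controller (10) has bounded gain and keeps $q,\dot q,\tau$ bounded. Moreover,*

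$$\|\tilde\theta(t)\|=O\big(g(t)/t\big),\qquad E_\varepsilon(t)=O\big(g^2(t)\big)\quad\text{for every }\varepsilon>0.$$

*In particular, (8) holds if $g\equiv1$, and $t^{-1}\int_0^t\|x\|^2ds\to0$ if $g(t)=o(\sqrt t)$.*

The implied constants may depend on the closed-loop solution and on $\varepsilon$. The proof uses two lemmas, which require Properties 1–3 and I1 only.

**Lemma 1.** *The test fails finitely often, the gain is bounded, and $q,\dot q,\tau$ are bounded. Also $\tilde\theta_k=O(g(k)/k)$ and, uniformly on $[k+1,k+2)$,*

$$f_k(t)=\delta_k^{-1}\int_{t'-\delta_k}^{t'}\tau_d\,ds+O(k^{-1/4}). \tag{11}$$

*Proof.* Let $V=\frac12r^\top Mr$. From $M\dot r+Cr=\Phi_v^\top\theta-\tau-\tau_d$ and Property 2,

$$\dot V=-\kappa_k(1+\|\Phi_v\|^2)\|r\|^2+r^\top\Phi_v^\top(\theta-\iota_k\hat\theta_k)+r^\top(\iota_kf_k-\tau_d). \tag{12}$$

Young's inequality and the test give

$$\dot V\le-(\kappa_k/\overline m)V+\|\theta\|^2+\sup\|\tau_d\|^2+1. \tag{13}$$

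So the solution is global, and $r,e,q,\dot q$ are bounded. By (3),

$$\Big\|\int_a^b\Phi_q\,ds\Big\|\le c(1+b-a). \tag{14}$$

Suppose that $\|R_k^{-1}\|$ is bounded for large $k$. Then I1 yields

$$\tilde\theta_k=-R_k^{-1}\frac1k\int_0^k\zeta w\,ds=O(g(k)/k)=O(k^{-1/2}),$$

and (11) follows from (9) and (14).

Now assume that the test fails infinitely often. Then $\kappa_k\to\infty$, and (13) gives $x\to0$. By (3), $\Phi_q-\Phi_d$ is the sum of a vanishing signal and the derivative of a vanishing signal. Hence $\varphi-\zeta\to0$, and (4) gives

$$R_k\to\sum_h\frac{l^2}{l^2+\lambda_h^2}Z_hZ_h^*.$$

This matrix is positive definite by Property 3. By the preceding paragraph, $R_k^{-1}$, $\hat\theta_k$ and $f_k$ are bounded for large $k$. All late tests are then passed, a contradiction.

Thus $\kappa_k$ is eventually constant, and the test itself bounds $R_k^{-1}$. This proves the estimates and the boundedness of $\tau$.

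Finally, the quantities $\kappa_k,\iota_k,\hat\theta_k,f_k$ used on $[t,t+1/2]$ are computed before time $t$. With these fixed, (10) is a smooth function of $x$ with bounded coefficients. So (7) holds for a sufficiently large $L$. ∎

**Lemma 2.** *As $k\to\infty$, we have $j(k)\to\infty$ and $\tau_d(k+\cdot)-\tau_d(j(k)+\cdot)\rightharpoonup0$ on $(-\infty,0)$.*

*Proof.* The first claim holds because $j(\cdot)$ is at most two-to-one.

Fix a level $\ell$ and a parity. By (9), (14) and Lemma 1, only finitely many labels of level $\ell$ occur. Give each index two tokens after its own step, and remove one each time it is selected. Let $n(\sigma)$ count the tokens held by indices of this parity with label $\sigma$. Consider the bounded potential $\sum_\sigma\min\{2,n(\sigma)\}$ at a step $k\ge\max\{3,\ell\}$.

- If $n(\sigma_\ell(k))>0$, then $j(k)$ has depth at least $\ell$. One count rises by one, the others are unchanged, and the potential does not fall.
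- If $n(\sigma_\ell(k))=0$, this count rises to two and one other count falls by one. The potential rises by at least one.

The second case can occur only finitely often. Hence $\sigma_\ell(j(k))=\sigma_\ell(k)$ for all large $k$.

Since $\ell$ is arbitrary and $\tilde\theta_k,\tilde\theta_{j(k)}\to0$, (9) and (14) give

$$\int_{-u}^0\big(\tau_d(k+s)-\tau_d(j(k)+s)\big)ds\to0$$

for every rational $u>0$. The indicators of these intervals span a dense subspace of $L_1(-\infty,0)$. ∎

*Proof of Theorem 1.* It remains to bound $E_\varepsilon$. Take $(y_k)$ from Proposition 1. For $p\in\mathbb N$, call $k\ge p+3$ *$p$-regular* if

$$y_{k+i}<1/p\quad\text{and}\quad y_{j(k+i)+i'}<1/p\qquad\text{for all } |i|,|i'|\le p.$$

We claim that, for some $p$, every $p$-regular $k$ satisfies $\max_{[k,k+1]}\|x\|\le\varepsilon$.

Otherwise, choose for each $p$ a $p$-regular $k_p$ that violates this inequality. For every fixed $i$, the sequences $k_p+i$ and $j(k_p+i)$ are quiet. By Lemma 2 and Proposition 1,

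$$\tau_d(k_p+i+\cdot)-\tau_d(j(k_p+i)+\cdot)\rightharpoonup0\quad\text{on }\mathbb R.$$

Averaging over a shrinking window does not change weak-* limits, because translation is continuous in $L_1$. Let $f$ be the concatenation of the $f_k$. Applying (11) on each interval $[i+1,i+2)$, we obtain

$$(f-\tau_d)(k_p+\cdot)\rightharpoonup0\quad\text{on }\mathbb R.$$

The signals $e,r,V$ are bounded and Lipschitz. Along a subsequence, their shifts by $k_p$ converge locally uniformly to $e^*,r^*,V^*$. Integrate (12) and pass to the limit. The last two terms disappear, leaving

$$V^*(b)-V^*(a)\le-\frac2{\overline m}\int_a^bV^*ds\qquad(a<b).$$

Thus the bounded nonnegative function $V^*$ is nonincreasing and integrable on $\mathbb R$, so it is zero. Then $r^*=0$, and $e^*$ is a bounded solution of $\dot e^*=-\alpha e^*$ on $\mathbb R$, so $e^*=0$. This contradicts the choice of $k_p$ and proves the claim.

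Fix such a $p$. Since $g^2(t+2p)\le g^2(t)+2p$, only $O(g^2(t))$ indices $u\in[-p,t+2p]$ have $y_u\ge1/p$. As $j(\cdot)$ is at most two-to-one, each of them spoils the regularity of at most $(2p+1)+2(2p+1)^2$ values of $k$. Hence $E_\varepsilon(t)=O(g^2(t))$. ∎

### 3.4 Lower Bounds

Call $A\subset\mathbb R$ *thin* if it is contained in a countable union of closed null sets.

**Theorem 2.** *Let Properties 1–3 hold. Fix an initial state and any controller, which may know $\theta$.*

**1.** *For every unbounded growth function $g$, there is $\tau_d\in\mathcal D(\mathbb R,g)$ with the following property. If the gain is bounded along the resulting solution, then, for some $\varepsilon>0$,*

$$E_\varepsilon(t)\ge g^2(t)/10\quad\text{for all large } t.$$

**2.** *For every thin $A$, there is $\tau_d\in\mathcal D(A,1)$ for which bounded gain implies $\limsup_{t\to\infty}\|x(t)\|>0$.*

*In both cases $\tau_d$ is smooth and each of its derivatives is bounded.*

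Fix a smooth function $\beta$ that is positive on $(0,1)$, zero elsewhere, and has integral one. We use torques that act on the first joint only:

$$\tau_{d,1}(t)=\sum_{k\ge0}a_k\beta(t-k). \tag{15}$$

Identify a word $(a_0,\dots,a_{N-1})$ with the polynomial $P(\xi)=\sum a_k\xi^k$, and put

$$\|P\|_U=\max_m\max_{|\xi|=1}\Big|\sum_{k\le m}a_k\xi^k\Big|.$$

Wherever it is placed in (15), a completed word contributes at most $|P(e^{\mathrm i\omega})|$ to $|J_1(t,\omega)|$. An unfinished word contributes at most $3\|P\|_U$, since $|a_k|\le2\|P\|_U$.

Let $S$ be a finite set of amplitudes. Given $a_0,\dots,a_{k-1}$, the *favoured* value of $a_k$ is the least element of $S$ that minimizes $\max_{[k,k+1]}\|x\|$.

**Lemma 3.** *For each $L$ and $S$ there is $\varepsilon>0$, independent of $k$ and of the past, with the following property. If (7) holds at $t=k$, then every unfavoured $a_k\in S$ gives $\max_{[k,k+1]}\|x\|>\varepsilon$.*

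*Proof.* Suppose that an unfavoured value gives the maximum $E\le1/L$. The favoured value then gives at most $E$. Integrate (2) over $[k,k+1/L]$ for both solutions, using (3), and subtract. The left sides differ by at most $cE$, where $c$ depends only on the robot and the reference. By (7), the control impulses differ by at most $2E$. Hence

$$\eta\int_0^{1/L}\beta\,ds\le(c+2)E,$$

where $\eta$ is the smallest gap in $S$. ∎

The next lemma supplies many words of small correlation. It uses the Gaussian volume method of Gluskin [21]; compare Spencer's flat polynomials [22].

**Lemma 4.** *There are a finite set $S\subset[-1,1]$ and a constant $c_1$ such that, for each $N=2^m$, more than $2^N|S|^{N/2}$ words in $S^N$ satisfy $\|P\|_U\le c_1\sqrt N$.*

*Proof.* For a dyadic interval $I\subset\{0,\dots,N-1\}$ of length $2^{-h}N$, let $P_I=\sum_{k\in I}a_k\xi^k$. Require

$$|\operatorname{Re}P_I|,\ |\operatorname{Im}P_I|\le2\sqrt{(h+1)|I|}$$

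at all $8|I|$-th roots of unity. Require also $|a_k|\le1$ for all $k$. These conditions define a symmetric convex body in $\mathbb R^N$.

Each level $h$ contributes $16N$ symmetric slabs, each of standard Gaussian measure at least $1-2e^{-2(h+1)}$. By Šidák's inequality [20], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The body therefore has Gaussian measure, and hence volume, at least $c_2^N$ for an absolute $c_2>0$.

On this body, Bernstein's inequality gives $\max_{|\xi|=1}|P_I|\le6\sqrt{(h+1)|I|}$. Every initial segment is a disjoint union of dyadic intervals, at most one per level. Summing over $h$ gives $\|P\|_U\le c_1\sqrt N$.

For $0<\eta\le1$, averaging shows that some translate of $\eta\mathbb Z^N$ has at least $(c_2/\eta)^N$ points in the body. Subtract one of these points from all of them and divide by two. The resulting points lie in the body and in $S^N$, where $S=\frac\eta2\mathbb Z\cap[-1,1]$ and $|S|\le5/\eta$. Any $\eta<c_2^2/20$ gives the required count. ∎

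The last lemma is a quantitative form of Oberlin's interpolation theorem [23].

**Lemma 5.** *There is an absolute constant $c_0$ such that, for every compact null set $K\subset\mathbb R$ and every $\delta>0$, some real polynomial satisfies $P(0)=1$, $\|P\|_U\le c_0$ and $|P(e^{\mathrm i\omega})|\le\delta$ on $K$.*

*Proof.* For a linear functional $\Lambda$ on complex polynomials, put $\mathcal K\Lambda(p)=\sum_{k\ge0}\Lambda(\xi^k)p^k$. Let mes be the normalized measure on the unit circle. We use two published results.

- If $\Lambda$ is bounded for $\|\cdot\|_U$, then $\mathcal K\Lambda$ has boundary values almost everywhere, and $\operatorname{mes}\{|\mathcal K\Lambda|>y\}\le c_V\|\Lambda\|/y$ with an absolute $c_V$ [24].
- If $\rho$ is a complex singular measure on the circle, then $\pi y\operatorname{mes}\{|\mathcal K\rho|>y\}\to\|\rho\|$ as $y\to\infty$ [25].

Let $c_0=2+\pi c_V$ and $K'=\{e^{\pm\mathrm i\omega}:\omega\in K\}$. Suppose that every polynomial satisfies

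$$|P(0)|\le c_0^{-1}\|P\|_U+\delta^{-1}\max_{K'}|P|.$$

By the Hahn–Banach theorem, $P(0)=\Lambda(P)+\int P\,d\rho$, where $\|\Lambda\|\le1/c_0$ and $\rho$ is a measure on $K'$. Taking $P=1$ gives $\|\rho\|\ge1-1/c_0$. Since $\mathcal K\rho=1-\mathcal K\Lambda$, the two results give $\|\rho\|\le\pi c_V/c_0$. This contradicts the choice of $c_0$.

So some $P$ with $P(0)=1$ violates the displayed inequality, and it satisfies both required bounds. As $K'$ is symmetric, replacing its coefficients by their real parts preserves them. ∎

*Proof of Theorem 2.*

**1.** Let $T_m$ be the least integer with $g^2(T_m)\ge2^m$. Since $g^2$ is 1-Lipschitz, $T_{m+1}\ge T_m+2^m$. We place a word of length $N=2^m$ at time $T_m$, and set all other amplitudes to zero.

Given the earlier words, a word in $S^N$ is determined by the positions and values of its unfavoured letters. Hence at most $2^N|S|^{N/2}$ words have at most $N/2$ unfavoured letters. By Lemma 4, we can choose a word with more than $N/2$ unfavoured letters and $\|P\|_U\le c_1\sqrt N$.

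For $T_m\le t<T_{m+1}$ and every $\omega$,

$$|J_1(t,\omega)|\le3c_1\sum_{i\le m}2^{i/2}\le cg(t).$$

Together with (6), this gives $\tau_d\in\mathcal D(\mathbb R,g)$.

Suppose that the gain is bounded. By Lemma 3, there is $\varepsilon>0$ such that each late unfavoured letter causes an excursion. For large $m$ and $T_{m+1}\le t<T_{m+2}$, we have $g^2(t)\le2^{m+2}+1$. Therefore $E_\varepsilon(t)\ge2^{m-1}\ge g^2(t)/10$.

**2.** Cover $A$ by increasing compact null sets $K_m$. Add finitely many frequencies $\lambda_h$ to each, so that $\sum_{\lambda_h\notin K_m}\|Z_h\|\le2^{-m}$. Let $P_m$ be given by Lemma 5 for $K_m$ and $\delta=2^{-m}$.

Concatenate the words $\pm P_1,\pm P_2,\dots$ Choose each sign so that the first letter of that word is unfavoured in $S=\{-1,1\}$. The amplitudes are bounded by $2c_0$, and

$$|J_1(t,\omega)|\le3c_0+\sum_m|P_m(e^{\mathrm i\omega})|.$$

The right side is finite for each $\omega\in A$. Also,

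$$\sum_h\|Z_h\|\sum_m|P_m(e^{\mathrm i\lambda_h})|\le\sum_m2^{-m}\Big(\sum_h\|Z_h\|+c_0\Big)<\infty.$$

By (6), $\tau_d\in\mathcal D(A,1)$. If the gain is bounded, Lemma 3 gives an excursion of fixed size at the start of every late word. ∎

**Corollary 1.** *Let Properties 1–3 hold. A controller that achieves (8) with bounded gain for every $\tau_d\in\mathcal D(A,1)$ exists if and only if $A$ is not thin.*

*Proof.* Necessity is part 2 of Theorem 2. If $A$ is not thin, then for each $i$ one of the closed sets $A_{i,N}$ that cover it has positive measure. So I2 holds and Theorem 1 applies. ∎

The case $A=\emptyset$ shows that (1) and excitation do not permit a bounded gain in the worst case, even for smooth torques. However, that worst-case torque is tailored to the reference. The conclusion changes if the torque is fixed first.

**Corollary 2.** *Let Properties 1 and 2 hold, and let $q_d(t)=Q(\nu t+\phi)$ for a multisine $Q$. Assume that each row of $\Phi_q^\top$ has an entry $a^\top\dot q$ or $a^\top\ddot q$ with $a^\top Q$ nonconstant. Fix any bounded measurable torque. Then, for almost every $(\nu,\phi)\in(0,\infty)\times\mathbb R$, the following is true: if $q_d$ is exciting and (1) holds, the controller (10) achieves (8) with bounded gain.*

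*Proof.* Take $g\equiv1$. If every $A_i$ has positive measure, Theorem 1 applies. Suppose that some $A_i$ is null. We show that (1) then fails for almost every $(\nu,\phi)$.

Up to a decaying exponential, the entry of $\zeta$ that corresponds to the assumed entry of row $i$ is a finite sum

$$\sum_mb_m(\nu)e^{\mathrm i\omega_m\phi}e^{\mathrm i\omega_m\nu t},$$

with distinct $\omega_m\ne0$ and all $b_m(\nu)\ne0$. For almost every $\nu$ we have $\omega_1\nu\notin A_i$. By (5), the vectors $(\gamma_m)$ for which $\sum_m\gamma_m\int_0^tw_ie^{\mathrm i\omega_m\nu s}ds$ is bounded then form a proper subspace.

The vector $(b_m(\nu)e^{\mathrm i\omega_m\phi})_m$ lies in this subspace only at zeros of a nonzero exponential polynomial in $\phi$. These zeros are countable. The set of pairs satisfying (1) is a countable union of closed sets, so Fubini's theorem shows that it is null. ∎

**Remark 3.** The assumption on the rows holds if every joint moves and has an unknown viscous friction coefficient. Corollary 2 replaces the growing gain of [1] by a bounded one and drops the assumption $\dot\tau_d/\mu\in L_2$. On the other hand, it is restricted to multisine references, and the controller stores the whole record.

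## 4 Illustrative Examples

The examples are analytical. Consider the two-link arm of [1] and its path

$$Q_1(s)=0.4\pi\sin2s+0.2\pi,\qquad Q_2(s)=0.3\pi\cos0.3s+0.3\pi.$$

With $\mathrm c_i=\cos q_i$, $\mathrm s_2=\sin q_2$, $\mathrm c_{12}=\cos(q_1+q_2)$ and gravity constant $g_0$,

$$\Phi_q^\top=\begin{bmatrix}\ddot q_1&\mathrm c_2(2\ddot q_1+\ddot q_2)-\mathrm s_2\dot q_2(2\dot q_1+\dot q_2)&\ddot q_2&g_0\mathrm c_{12}&g_0\mathrm c_1\\0&\mathrm c_2\ddot q_1+\mathrm s_2\dot q_1^2&\ddot q_1+\ddot q_2&g_0\mathrm c_{12}&0\end{bmatrix}.$$

The entries $\ddot q_1$ and $\ddot q_1+\ddot q_2$ satisfy the assumption of Corollary 2.

The reference is exciting at every speed and phase. To see this, continue $\Phi_d^\top a\equiv0$ analytically to $s=\mathrm iy$ with $y\to\infty$. There $q_2$ is real, while $\mathrm c_{12}$ and $\mathrm c_1$ grow doubly exponentially. This forces $a_4=0$ and then $a_5=0$. Where $|\mathrm s_2|=1$, the term $\mathrm s_2\dot q_1^2$ dominates the second row, so $a_2=0$. It follows that $a_3=0$ and $a_1=0$.

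**Example 1.** For $\nu=1$, the frequencies $\lambda_h$ lie in $0.1\mathbb Z$. Let $\tau_d$ be the restriction of any bounded function on $\mathbb R$ whose distributional spectrum has positive distance from $0.1\mathbb Z$. Bohr's inequality states that a bounded function $b$ without spectrum in $(-\delta,\delta)$ has a primitive bounded by $\pi\sup|b|/(2\delta)$. Hence $J_i(t,\omega)$ is uniformly bounded for $\omega$ near $0.1\mathbb Z$.

By (6) and Theorem 1, the goal (8) is achieved with bounded gain. This covers the two sinusoids for which [1] uses $\mu(t)=t+15$. It also covers torques with continuous spectrum, which no finite-dimensional linear exosystem generates.

**Example 2.** Take $a_k=\operatorname{sign}\cos k$ in (15), as in the Hecke-type examples of [14], and let $g\equiv1$. Choose $k_m,j_m\to\infty$ that approach $\pi/2$ modulo $2\pi$ from opposite sides. The difference of the shifted torques tends to $\pm2\beta$, which vanishes on $(-\infty,0)$ but not on $\mathbb R$.

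For $g\equiv1$, the sequence $(y_k)_{k\ge1}$ in Proposition 1 is summable, so $k_m$ and $j_m$ would be quiet. Hence I2 fails and $A_1$ is null. By the proof of Corollary 2, (1) fails for almost every $(\nu,\phi)$.

Yet this torque is almost periodic in mean square, with frequencies in $(2\mathbb Z+1)+2\pi\mathbb Z$. For all but countably many $\nu$, it shares no frequency with the instrument. So the absence of common frequencies, which [1] offers as a sufficient condition for (1), does not imply (1) for general stationary torques.

## 5 Conclusion

For smooth robots with exact measurements and exciting multisine references, correlation growth determines what a bounded gain can achieve. Correlations of order $g(t)$, with the instrument and on a band, cost $O(g^2(t))$ excursions. For every unbounded growth function, no deterministic bounded-gain controller achieves a smaller order in the worst case. With bounded correlations, asymptotic tracking is possible exactly when the frequency set is not thin.

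The upper bound is obtained by compactness and gives no explicit transient constants. Finite memory, measurement noise, and the upper bound for unbounded $g$ on sets that contain no interval are not treated here.
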